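# How Many Counters Must a Volume Query Read? A Worst-Case Threshold for Linear Sketches with a Key List

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent sketches estimate the volume of a key with the help of a list of the keys in the stream. Global sketches solve for all listed volumes together. The local sketches of Da Dalt, Scherrer and Perrig instead read a few counters and correct them with counter cardinalities. We determine how far the local approach can be improved in the worst case.

Consider a linear sketch with $m$ counters and a list of at most $n$ keys. Let the universe have size between $n^2$ and $\mathrm{poly}(n)$, and let $n\,\mathrm{polylog}\,n\le m\le n^2/4$. We require that keys missing from the list disturb an answer by at most their total volume. For guarantees that hold on every stream, accuracy then has a threshold at $n/\sqrt m$ counter reads, up to logarithmic factors. Below it, the cardinality correction applied to a constant number of well-chosen counters is optimal within a constant factor. Above it, the error caused by listed keys can be removed entirely. With near-linear space, $\tilde\Theta(\sqrt n)$ reads are thus necessary and sufficient to remove this error. For randomized sketches that read $t$ counters, with $t$ between $\mathrm{polylog}\,n$ and the threshold, the optimal probability of failing to remove it is $\exp(-\tilde\Theta(t^2m/n))$.

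## 1 INTRODUCTION

Sketches such as Count-Min [3] share counters among keys, so each volume estimate is disturbed by the volumes of other keys. A list of the keys in the stream helps to undo this disturbance. PR-Sketch [12] and Seq-Sketch [7] use the list to solve a system of equations over all counters, which is accurate but expensive.

Da Dalt, Scherrer and Perrig [4] use the list more cheaply. Their CCB-Sketch reads only the counters of the queried key and the stream total. It counts the listed keys in each counter and subtracts their expected contribution. The remaining error has two sources: the spread of the listed volumes, and keys that the list has missed. Their experiments show that this often comes close to global accuracy.

This raises the question of what additional counter reads can buy. The query knows the list, so it could inspect the counters of colliding keys, solve small systems of equations, or cancel dense rows against each other. We prove a lower bound that covers all such strategies, and we match it with ordinary counter arrays.

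**Table 1: Sketches with error at most $\kappa\sigma+u$ on every stream, where $\sigma$ is the spread of the listed volumes and $u$ is the unlisted volume. Logarithmic factors are omitted, $m\le n^2/4$, and the universe has at least $n^2$ keys.**

| Sketch | Counters | Reads | $\kappa$ |
|---|---|---|---|
| Disjunct matrices [8] | $n^2$ | $1$ | $0$ |
| Global recovery [11] | $n$ | $n$ | $0$ |
| Select-Sketch (Theorem 2) | $m$ | $1$ | $n/\sqrt m$ |
| Cancel-Sketch (Theorem 3) | $m\ge n$ | $n/\sqrt m$ | $0$ |
| Any linear sketch (Theorem 1) | $m$ | $t$ | $\kappa+t\gtrsim n/\sqrt m$ |

We make the following contributions.

- **A lower bound for linear sketches.** One inequality relates space, reads, failure probability and both sources of error (§4). It allows arbitrary real matrices and adaptive, nonlinear queries.
- **Optimality of cardinality information.** Below the threshold, the CCB formula attains the bound when it is applied to the least crowded counters of the key (§5.1).
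- **Cancellation at the threshold.** A new sketch removes all error due to listed keys, with a number of reads that is optimal up to logarithmic factors (§5.2).

Our cost measure is the number of counters read. Computation on the key list is not charged. All guarantees are worst-case over volumes, so they complement the average errors measured in [4].

## 2 BACKGROUND

### 2.1 Problem Definition

A turnstile stream over the universe $[N]$ defines a vector $a\in\mathbb R^N$ of key volumes. A *linear sketch* stores $Aa$ for a matrix $A\in\mathbb R^{m\times N}$ chosen before the stream. A query receives a list $I\subseteq[N]$ with $|I|\le n$ and a key $f\in I$. It knows $A$, reads at most $t\ge1$ entries of $Aa$, and returns $\hat a_f$. Each address may depend on $I$, on $f$, and on the values read so far.

Write $J=I\setminus\{f\}$. The *spread* and the *unlisted volume* are
$$\sigma=\min_{\mu\in\mathbb R}\max_{g\in J}|a_g-\mu|,\qquad u=\sum_{g\notin I}|a_g|,$$
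with $\sigma=0$ if $J$ is empty. A possibly randomized sketch is *$(\kappa,\epsilon,\delta)$-accurate* if, for each pair $(f,I)$, with probability at least $1-\delta$,
$$|\hat a_f-a_f|\le\kappa\sigma+\epsilon u\qquad\text{for all }a\in\mathbb R^N.\tag{1}$$

Thus $\kappa=0$ gives exact answers whenever the list is complete, and $\epsilon$ measures sensitivity to incomplete key tracking. Deterministic sketches have $\delta=0$. If $\kappa=0$ and the estimate is linear in $a$, failure probability $\delta/N$ on each fixed stream already implies (1), by a union bound over the unit vectors.

We describe reliability by a parameter $k\in[1,n]$ and set
$$\Delta=\sqrt{nk/m}.$$
Roughly, $k=\ln(1/\delta)$. The deterministic case corresponds to $k=n$ and $\Delta=n/\sqrt m$.

Throughout, $2\le n\le N$, and $C$ is a sufficiently large constant. We use the Chernoff bound $\mathbb P[X\ge x]\le(e\,\mathbb E X/x)^x$ for sums of independent indicators.

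### 2.2 Trade-Offs in Earlier Work

Both ends of the deterministic trade-off are known. With one read, an exact query needs a counter that contains $f$ and no other listed key. This is the defining property of disjunct matrices, which have $\tilde\Theta(n^2)$ rows at best [5, 8].

With unrestricted reads, Nelson, Nguyễn and Woodruff [11, Theorem 5] obtain (1) with $\kappa=0$ from $O((n+\epsilon^{-2})\log N)$ counters, even without a list. They recover the large coordinates globally and subtract them from an incoherent sketch. The Cancel-Sketch borrows this subtraction step. Our contribution is to make it local.

A natural interpolation hashes keys into blocks, each with its own small system of equations (cf. [2]). With blocks of size $t$, about $n/t$ repetitions ensure that every key has a solvable block. This takes $\tilde O(n^2/t)$ counters. Our results show that the optimum for $\epsilon=1$ and $t\le\sqrt n$ is $\tilde\Theta(n^2/t^2)$.

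Recent work improves global recovery of multisets [9] and of volumes with known keys [13]. Lower bounds for locally decodable source codes [10] concern fixed read addresses. We know of no earlier trade-off for several reads chosen using the key list.

Our lower bound starts from the projection argument of Gluskin and Ganguly for point queries, which is presented and extended in [11]. We combine it with sampling in the style of $\epsilon$-nets [6]. The constructions use Reed–Solomon hashing [8, 11] and the $\ell_1$ property of expanders from [1].

## 3 DATA STRUCTURE AND ALGORITHMS

### 3.1 Data Structure

Both sketches consist of counter arrays, each with its own hash function. An update adds the item's volume to one counter in every array.

**Narrow arrays.** Assume $mk/n\ge64$. Choose a prime $w$ between $\sqrt{nm/k}$ and $2\sqrt{nm/k}$, and put
$$d=\lfloor m/(2w)\rfloor,\qquad\rho=\lceil2\log N/\log w\rceil.$$
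Then
$$dw\le m/2,\qquad w\ge\sqrt m,\qquad d/w\le k/(2n),\qquad d\ge\tfrac18\sqrt{mk/n}=k/(8\Delta).\tag{2}$$

Give each key an independent, uniformly random polynomial of degree at most $\rho$ over $\mathbb F_w$. Its values at $d$ fixed distinct points are its positions in $d$ arrays of width $w$. Since $w^\rho\ge N^2$, the polynomials are distinct with probability at least $3/4$. In that case, two keys share at most $\rho$ narrow counters.

**Wide arrays.** Let $D=\lceil3\log_2N\rceil$ and $L=\lceil\log_2n\rceil$. Call functions $G_1,\dots,G_D:[N]\to[256K]$ a *$K$-expander* if
$$\sum_j|G_j(X)|\ge\tfrac34D|X|\qquad\text{whenever }|X|\le K.$$

Uniformly random functions have this property with probability at least $1-2/N^2$. Indeed, expose their values on a set of size $s\le K$ one at a time. Each value repeats an earlier value of the same function with conditional probability at most $1/256$. More than $Ds/4$ repeats therefore have probability at most $2^{Ds}256^{-Ds/4}\le N^{-3s}$. A union bound over all sets gives the claim.

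For every *level* $b\in\{1,2,4,\dots,2^L\}$, draw two independent random families: $G^b$ with $K=K_b:=\lceil2n/b\rceil$, and $E^b$ with $K=b$. For each $j,j'\in[D]$, keep an array with hash function
$$g\mapsto\big(G^b_j(g),E^b_{j'}(g)\big).$$
Since $bK_b\le4n$, the wide arrays hold $O(n\log^3N)$ counters in total.

A *block* at level $b$ is a set of keys of the form $\{g:G^b_j(g)=z\}$. It owns $256Db$ counters, which sketch the volumes in the block under $E^b$. Each key belongs to $D(L+1)$ blocks.

**Conditioning.** We condition on the polynomials being distinct and, when wide arrays are used, on all $2(L+1)$ families being expanders. For $N\ge16$, this event has probability at least $1/2$. We may therefore bound failure probabilities for independent random choices and then double them.

### 3.2 Algorithms

Let $v_i$ be the counter of $f$ in narrow array $i$. Let $F_i$ be the set of keys in $J$ that share this counter, and put $F=\bigcup_iF_i$. The cardinality of the counter is $c_i=|F_i|+1$.

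**3.2.1 Select-Sketch.** This sketch keeps the narrow arrays and the total $\ell_1=\sum_ga_g$. Put $\ell_0=|I|$. A query selects the $r=\lceil\rho/\epsilon\rceil$ arrays with the smallest $c_i$. It returns the average of
$$e_i=v_i-\theta_i(\ell_1-v_i),\qquad\theta_i=\frac{c_i-1}{\ell_0-c_i},\tag{3}$$
where $\theta_i=0$ if $c_i=1$. Formula (3) is the CCB estimate [4, Equation 3] for a single array and an uninformed prior.

**3.2.2 Cancel-Sketch.** This sketch keeps the narrow and the wide arrays. A block at level $b$ is *light* if it contains at most $b$ listed keys, and *heavy* otherwise. For $h\in I$, let $b(h)$ be the lowest level at which $h$ lies in a light block, and fix one such block. It exists because all blocks at the top level are light. A query has three steps.

1. Select the $r=\lceil\rho(1+4D(L+1))/\epsilon\rceil$ narrow arrays with the smallest *price* $W_i=\sum_{h\in F_i}b(h)$.
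2. For each $h$ in a selected $F_i$, read the counters of its fixed block. Fit volumes to the listed keys of that block by minimizing the $\ell_1$ norm of the residual. Let $\tilde a_h$ be the fitted volume of $h$.
3. Return the average of $v_i-\sum_{h\in F_i}\tilde a_h$ over the selected arrays.

An adversarial list can make any particular key expensive to recover from its blocks, including $f$. It cannot make the average price high. The query therefore recovers cheap keys that collide with $f$, and obtains $a_f$ by subtraction.

## 4 LIMITS OF LOCAL SKETCHING

**Theorem 1.** *Let $N\ge n^2$, $m\le n^2/4$ and $k\in[1,n]$. If a linear sketch with $m$ counters and $t$ reads is $(\kappa,\epsilon,\delta)$-accurate with $\delta<n^{-k}/4$, then*
$$\kappa+5\epsilon t\ln n\ \ge\ \frac1{96}\sqrt{\frac{nk}m}.\tag{4}$$
*In particular, every deterministic sketch satisfies $\kappa+5\epsilon t\ln n\ge n/(96\sqrt m)$.*

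### 4.1 From Queries to Certificates

A *certificate* for $(f,I)$ is a linear combination $y$ of at most $t$ rows of $A$ such that
$$y_f=1,\qquad\sum_{g\in J}|y_g|\le\kappa,\qquad|y_g|\le\epsilon\ \text{ for all }g\notin I.$$

**Lemma 1.** *Fix the randomness of the sketch. If (1) holds for $(f,I)$, then $(f,I)$ has a certificate.*

*Proof.* Fix any $\mu$ and run the query on $\mu\mathbf1_I$. Here $\sigma=u=0$, so the answer is $\mu$. Let $A_T$ consist of the rows read. For $x\in\ker A_T$, the run on $\mu\mathbf1_I+x$ reads the same values and gives the same answer. By (1),
$$|x_f|\le\kappa\|x_J\|_\infty+\epsilon\|x_{[N]\setminus I}\|_1\qquad\text{for all }x\in\ker A_T.\tag{5}$$

The right side is a seminorm. By the Hahn–Banach theorem, the functional $x\mapsto x_f$ on $\ker A_T$ extends to a functional $x\mapsto\langle z,x\rangle$ on $\mathbb R^N$ that is bounded by this seminorm. Hence $z_f=0$, $\|z_J\|_1\le\kappa$, and $|z_g|\le\epsilon$ outside $I$. The vector $y=\mathbf1_{\{f\}}-z$ is orthogonal to $\ker A_T$, so it lies in the row space of $A_T$. It is a certificate. □

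### 4.2 Constructing a Hard Key List

We express the column of $f$ through the other columns and sample the list according to the coefficients. A combination of few rows has too little freedom to avoid this sample.

*Proof of Theorem 1.* Restrict the universe to $n^2$ keys, so that $N=n^2$. Suppose that (4) fails, and fix any matrix $A$.

*Step 1: a short dependency.* Let $P$ be the orthogonal projection onto the row space of $A$. Its trace is at most $m$, so at least half of all keys $f$ satisfy $P_{ff}\le2m/n^2\le1/2$. Fix such a key, and put $\gamma_g=P_{fg}/(1-P_{ff})$ for $g\ne f$.

Every $y$ in the row space satisfies $Py=y$, and $\sum_gP_{fg}^2=P_{ff}$. With $\beta=2\sqrt m/n$, this gives
$$y_f=\sum_{g\ne f}\gamma_gy_g,\qquad\sum_{g\ne f}\gamma_g^2=\frac{P_{ff}}{1-P_{ff}}\le\beta^2.\tag{6}$$

*Step 2: the list.* Independently for every $g\ne f$, make two independent choices. Put $g$ into $J_0$ with probability $1/(16n)$, and into $J_1$ with probability $\min\{1,k\gamma_g^2/(16\beta^2)\}$. Let $J=J_0\cup J_1$ and $I=J\cup\{f\}$.

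The expected sizes of $J_0$ and $J_1$ are at most $n/16$ and $k/16$. By Markov's inequality, with probability at least $3/4$,
$$|J_0|<n/2\quad\text{and}\quad|J_1|<k/2.\tag{7}$$
In that case $|I|\le n$.

Let $s=\Delta/32$, so that $s\beta=\sqrt{k/n}/16\le1/16$. The geometric mean of $1/(16n)$ and $k\gamma_g^2/(16\beta^2)$ is $s|\gamma_g|$, which is less than $1$. Therefore
$$\mathbb P[g\in J]\ge s|\gamma_g|.$$

*Step 3: all sparse combinations at once.* Let $\mathcal R$ be the family of sets
$$R(y,\tau)=\{g\ne f:|y_g|>\tau\},$$
where $\tau>0$ and $y$ combines at most $t$ rows. By scaling $y$, we may take $\tau=1$ when counting these sets.

For a fixed choice of $t$ rows, the set is determined by the position of the coefficient vector relative to at most $2N$ affine hyperplanes in $\mathbb R^t$. An arrangement of $M$ hyperplanes has at most $\sum_{i\le t}2^i\binom Mi\le(2M+1)^t$ faces. Thus
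$$|\mathcal R|\le m^t(4N+1)^t\le n^{5t}.$$

For a fixed $R$, the variable $X=|J\cap R|$ is a sum of independent indicators, so $\mathbb E e^{-X}\le e^{-\mathbb EX/2}$. Hence $\mathbb P[X\le\mathbb EX/2-7t\ln n]\le n^{-7t}$. With probability at least $1-n^{-2t}\ge3/4$, we obtain
$$s\sum_{g\in R}|\gamma_g|\le2|J\cap R|+14t\ln n\qquad\text{for all }R\in\mathcal R.\tag{8}$$

*Step 4: no certificate exists.* Assume (7) and (8), and let $y$ be a certificate. Among keys $g\ne f$, only those in $J$ can have $|y_g|>\epsilon$. Using (6) and then (8),
$$\begin{aligned}
s&\le s\sum_{g\ne f}|\gamma_g||y_g|
\le s\beta\kappa+s\sum_{g\ne f}|\gamma_g|\min\{|y_g|,\epsilon\}\\
&=s\beta\kappa+\int_0^\epsilon s\sum_{g\in R(y,\tau)}|\gamma_g|\,d\tau\\
&\le\kappa/16+2\|y_J\|_1+14\epsilon t\ln n
\ \le\ 3(\kappa+5\epsilon t\ln n).
\end{aligned}$$
Since (4) fails, the last expression is less than $s$. This is a contradiction.

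*Step 5: removing the dependence on $A$.* Events (7) and (8) hold together with probability at least $1/2$. So for at least half of all $f$, with probability at least $1/2$ over $J_0$, some $J_1$ satisfies (7) and leaves $(f,I)$ without a certificate.

Now draw $f$ uniformly and $J_0$ as before. Draw $J_1$ uniformly among the subsets of $[N]\setminus\{f\}$ of size less than $k/2$. There are at most $N^{\lfloor k/2\rfloor}\le n^k$ such subsets. If $|J_0|\ge n/2$, use the list $\{f\}$ instead.

This distribution of $(f,I)$ does not depend on $A$. For every $A$, it produces a pair without a certificate with probability at least $n^{-k}/4$. Averaging over the randomness of the sketch and applying Lemma 1 gives $\delta\ge n^{-k}/4$, contrary to the hypothesis. □

### 4.3 Scope of the Bound

The proof uses only the existence of certificates, so it extends to several related settings. We keep the hypotheses on $N$ and $m$.

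**Informed priors.** Suppose the query is told a mean $\mu$. Guessing $\mu$ has error at most $\sigma'=\max_{g\in I}|a_g-\mu|$. Even the modest guarantee $\sigma'/2+\epsilon u$ is expensive. The argument of Lemma 1 gives
$$|x_f|\le\tfrac12\big(|x_f|+\|x_J\|_\infty\big)+\epsilon\|x_{[N]\setminus I}\|_1,$$
which is (5) with parameters $(1,2\epsilon)$. For $\Delta\ge192$ and $\delta<n^{-k}/4$, halving the worst-case error of the prior guess thus takes $\Omega(\Delta/(\epsilon\log n))$ reads.

**Nonnegative volumes.** If the addresses do not depend on counter values, Theorem 1 needs (1) only for $a\ge0$. Given $x\in\ker A_T$, let $x^+$ and $x^-$ be the positive and negative parts of its restriction to $[N]\setminus I$. For large $\mu$, the vectors $\mu\mathbf1_I+x_I+x^+$ and $\mu\mathbf1_I+x^-$ are nonnegative and receive the same answer. Adding their error bounds gives (5).

**No guarantee for unlisted keys.** Suppose $A$ has integer entries of magnitude at most $B$, and a deterministic query need only be exact when $u=0$. On the rows read for $a=0$, the column of $f$ must lie outside the span of the columns in $J$. Choose a basis $J'\subseteq J$ of that span, and $|J'|+1$ of these rows on which $(A_f,A_{J'})$ is nonsingular. On those rows, define
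$$y_g=\det(A_g,A_{J'})/\det(A_f,A_{J'}).$$

Expansion along the first column shows that $y$ combines at most $t$ rows. The denominator is a nonzero integer, so by Hadamard's inequality $y$ is a certificate with $\kappa=0$ and $\epsilon=(B\sqrt t)^t$. In particular, ordinary counter arrays need $m=\Omega(n^2/\log^2n)$ to be exact with a constant number of reads.

## 5 THEORETICAL ANALYSIS

Both sketches rely on the set $F$ of colliding keys being small. Before conditioning, and given the polynomial of $f$, each key in $J$ enters $F$ independently with probability at most $d/w$. By (2), $\mathbb E|F|\le k/2$, and so
$$\mathbb P[|F|>6k]\le(e/12)^{6k}\le e^{-8k}.\tag{9}$$
For $k=n$, the bound $|F|\le6k$ always holds.

### 5.1 Select-Sketch Analysis

**Theorem 2.** *Let $N\ge m\ge64$, $\lambda=\log N/\log m$, $0<\epsilon\le1$ and $\epsilon^2mk/n\ge C\lambda^2$. The Select-Sketch uses at most $m$ counters, reads $O(\lambda/\epsilon)$ of them, and is $(O(\lambda\Delta),\epsilon,e^{-k})$-accurate. For $k=n$, its failure probability is zero.*

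*Proof.* By (2), $\rho\le5\lambda$, and the hypothesis gives $d\ge4r\ge4\rho$. The sketch has $dw+1\le m$ counters and reads $r+1=O(\lambda/\epsilon)$ of them.

Each key in $F$ shares at most $\rho$ counters with $f$, so $\sum_i(c_i-1)\le\rho|F|$. Every selected array therefore satisfies
$$c_i-1\le2\rho|F|/d.$$
Since $|F|\le\ell_0-1$, we get $\ell_0-c_i\ge(\ell_0-1)/2$ and $\theta_i\le4\rho/d\le\epsilon$.

In $e_i$, the volume $a_f$ has coefficient $1$. Among the other listed keys, $c_i-1$ have coefficient $1$ and $\ell_0-c_i$ have coefficient $-\theta_i$. These coefficients sum to zero, and their absolute values sum to $2(c_i-1)$. If $|F|\le6k$, the listed keys thus contribute an error of at most
$$2(c_i-1)\sigma\le24\rho(k/d)\sigma\le192\rho\Delta\sigma.$$

An unlisted key shares at most $\rho$ selected counters with $f$. Its coefficient in the average lies between $-\epsilon$ and $\rho/r\le\epsilon$. Hence (1) holds whenever $|F|\le6k$. By (9), the failure probability is at most $2e^{-8k}\le e^{-k}$, and it is zero for $k=n$. □

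### 5.2 Cancel-Sketch Analysis

**Theorem 3.** *Let $Cn\log^3N\le m\le nk$, $0<\epsilon\le1$ and $\epsilon^2mk/n\ge C\log^4N$. The Cancel-Sketch uses at most $m$ counters, reads*
$$t=O\!\left(\frac{\Delta}{\epsilon}\log^4N\right)$$
*of them, and is $(0,\epsilon,e^{-k})$-accurate. For $k=n$, its failure probability is zero.*

For $\epsilon=1$, the last hypothesis follows from the first. The proof needs a bound on the fitting errors and a bound on the prices.

**Lemma 2.** *If every listed key is fitted from its fixed block, then $\sum_{h\in I}|\tilde a_h-a_h|\le4D(L+1)u$.*

*Proof.* Let $\Phi$ be the 0/1 matrix of the expander $E^b$. We first recall the argument of [1] that
$$\|\Phi x\|_1\ge\tfrac D2\|x\|_1\qquad\text{if }x\text{ has at most }b\text{ nonzero entries}.\tag{10}$$

Order the support of $x$ by decreasing magnitude. Call an incidence between a key and a counter a *repeat* if an earlier key uses that counter. By expansion, the first $i$ keys have at most $Di/4$ repeats. Summation by parts shows that the repeats, weighted by $|x_g|$, total at most $D\|x\|_1/4$. The magnitude of a counter is at least the weight of all its incidences minus twice the weight of its repeats. Summing over counters gives (10).

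Now let $B$ be a light block, whose counters hold $\Phi a_B$, and let $\tilde x$ be its fitted vector. The candidate $a_{B\cap I}$ has residual at most $D\|a_{B\setminus I}\|_1$, so the minimizer does too. Thus
$$\|\Phi(\tilde x-a_{B\cap I})\|_1\le2D\|a_{B\setminus I}\|_1.$$
By (10), $\|\tilde x-a_{B\cap I}\|_1\le4\|a_{B\setminus I}\|_1$. Summing over the light blocks proves the lemma, because each unlisted key belongs to $D(L+1)$ blocks. □

**Lemma 3.** *Under the hypotheses of Theorem 3, $\sum_{h\in F}b(h)\le22kL$ with probability at least $1-e^{-k}$. For $k=n$, this always holds.*

*Proof.* Let $Z_{b,j}$ count the heavy blocks of $G^b_j$ that meet $F$, and let $X_b=\{h\in F:b(h)>b\}$. All level-$b$ blocks of a key in $X_b$ are heavy.

Each function $G^b_j$ has fewer than $n/b$ heavy blocks. If $X_b$ contained $K_b$ keys, expansion would give some function at least $3K_b/4>n/b$ heavy blocks. Hence $|X_b|<K_b$, and expansion applied to $X_b$ gives
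$$|X_b|\le\tfrac43\max_jZ_{b,j}.$$

Suppose that $|F|\le6k$ and that $Z_{b,j}\le12k/b$ for all $b$ and $j$. Since the levels are powers of two,
$$\sum_{h\in F}b(h)=|F|+\sum_{b<2^L}b\,|X_b|\le6k+16kL\le22kL.$$
For $k=n$, both suppositions always hold.

For general $k$, consider independent random hash functions. Fix the narrow arrays with $|F|\le6k$, and fix the values of $G^b_j$ on $F$. Put $z=\lceil12k/b\rceil$. If $Z_{b,j}\ge z$, then some $z$ of the blocks meeting $F$ together contain at least $zb-6k\ge zb/2$ keys of $I\setminus F$.

There are at most $2^{6k}$ choices of these blocks. For each choice, the expected number of such keys is at most $nz/(256K_b)\le zb/512$. Therefore
$$\mathbb P[Z_{b,j}\ge z]\le2^{6k}(e/256)^{zb/2}\le e^{-19k}.$$

Because $k\ge m/n\ge C\log^3N$, there are at most $e^k$ pairs $(b,j)$. Together with (9) and the factor two for conditioning, the failure probability is at most $2(e^{-8k}+e^{-18k})\le e^{-k}$. □

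*Proof of Theorem 3.* The narrow and the wide arrays each hold at most $m/2$ counters. Since $w\ge\sqrt n$, we have $\rho L=O(\log N)$ and $r=O(\epsilon^{-1}\log^2N)$. The last hypothesis and (2) give $r\le d$.

The error of the query is the average, over the selected arrays, of
$$\sum_{h\in F_i}(a_h-\tilde a_h)+\sum_{\substack{g\notin I\\ g\text{ shares counter }v_i}}a_g.$$
Each key occurs in at most $\rho$ of these expressions. By Lemma 2, for every $a$,
$$|\hat a_f-a_f|\le\frac\rho r\big(1+4D(L+1)\big)u\le\epsilon u.$$

On the event of Lemma 3, the prices of all $d$ arrays sum to at most $22\rho kL$. By (2), the $r$ smallest prices sum to at most
$$(r/d)\cdot22\rho kL\le176\,r\rho L\Delta.$$
Fitting $h$ takes $256D\,b(h)$ reads. As $\Delta\ge1$, the total number of reads is
$$r+O(rD\rho L\Delta)=O(\epsilon^{-1}\Delta\log^4N).$$

The event of Lemma 3 does not depend on the volumes. If it fails, the query returns zero without reading any counter. □

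### 5.3 The Threshold

**Corollary 4.** *Let $n^2\le N\le n^{O(1)}$, $Cn\log^3N\le m\le n^2/4$ and $\epsilon=1$, and put $t^*=n/\sqrt m$. The following hold for linear sketches with $m$ counters and $t$ reads. Constants may depend on the exponent in the bound on $N$.*

1. *For $\delta=0$ and $C\le t\le t^*/(960\ln n)$, the optimal $\kappa$ is $\Theta(t^*)$.*
2. *For $\delta=0$ and $t\ge Ct^*\log^4N$, the optimal $\kappa$ is zero.*
3. *For $\kappa=0$ and $C\log^4N\le t\le t^*/(481\ln n)$, the optimal $\delta$ satisfies*
$$\Omega\!\left(\frac{t^2m}{n\log^8n}\right)\le\ln\frac1\delta\le O\!\left(\frac{t^2m\log^3n}{n}\right).$$

*Proof.* Parts 1 and 2 follow from Theorems 1–3 with $k=n$.

For part 3, take $k=481^2t^2m\ln^2n/n$, which lies in $[1,n]$. Inequality (4) fails for this $k$, so $\delta\ge n^{-k}/4$. For the other direction, apply Theorem 3 with $k=t^2m/(C^2n\log^8N)$, which lies in $[m/n,n]$. □

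**5.3.1 Comparison to Fixed Addresses.** The sketches in [4] use the list to weight counters, whereas ours also use it to choose them. This difference is necessary.

Suppose a deterministic query has $\kappa=0$ and $t<n$, and its addresses do not depend on $I$. Consider the rows that it reads for $f$ when $a=0$. Choose a set $J$ of at most $t$ other keys whose columns, on these rows, span the columns of all keys other than $f$. The certificate from Lemma 1 with $\mu=0$ vanishes on $J$, and hence on every $g\ne f$. Every unit vector then lies in the row space, so $m\ge N$.

At near-linear space, choosing addresses from the list thus reduces the number of reads from at least $n$ to $\tilde\Theta(\sqrt n)$.

**5.3.2 Time Complexity.** An update changes $O(\sqrt{mk/n}+\log^3N)$ counters. For the deterministic sketch at near-linear space, this is $\tilde O(\sqrt n)$. Given the hash values of the listed keys, a query runs in polynomial time, since each fit is a linear program. The expanders are obtained probabilistically, and their description is not counted in $m$. We do not claim that update time or query arithmetic is optimal.

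## 6 CONCLUSION

For linear sketches that must tolerate missing keys, worst-case accuracy has a threshold at about $n/\sqrt m$ counter reads. In the range of Corollary 4, the cardinality correction of [4] on well-chosen counters is optimal within a constant factor below the threshold. A polylogarithmic factor above it, the interference of listed keys can be removed entirely.

Three questions remain open: the exact logarithmic factors, the least update cost at the threshold, and the trade-off for arbitrary real matrices when unlisted keys may have unbounded influence.
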